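# Cold Limits of the Causal Zig-Zag Sampler: A Sharp Threshold at Three Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Zig-Zag sampler of Schauer and Wienöbst moves between Markov equivalence classes using the operators of Greedy Equivalence Search (GES). It was stated to turn into two-phase GES as its target is cooled, which would bring it to rest after $O(n^2)$ moves on $n$ variables. We determine how much of this guarantee can be had. The cold limit is in fact steepest ascent over insertions and deletions together. With at most two parents per vertex, it makes at most $3n^3$ moves, for every decomposable Markov equivalent score. With three parents, we construct Gaussian data sets of polynomial size on which, under the BIC score and from the empty graph, it changes direction $2^{\Omega(n)}$ times. So does every other rule for choosing between the best insertion and the best deletion. Deciding whether an edge belongs to the limiting graph is PSPACE-complete, again with three parents.

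**Keywords:** MCMC; Causal Discovery; Markov Equivalence Classes; Local Search; Lower Bounds.

## 1. Introduction

Observational data generally identify a directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). GES (Chickering, 2002) therefore searches over classes. It first inserts edges and then deletes edges, so it makes at most $n(n-1)$ moves.

Schauer and Wienöbst (2024) build a non-reversible sampler from the same operators, with a direction variable that selects insertions or deletions. Their Section 6 considers the target $\pi\propto\exp(\beta s)$ for a score $s$. It states that, as $\beta\to\infty$, the sampler follows two-phase GES at the same computational cost. This would be a strong guarantee for the approach to a mode, valid for all data. We show that it needs correction, and we locate the point at which no polynomial guarantee survives. Our contributions are the following.

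1. The cold limit is steepest ascent over both operators, however often the direction is refreshed (Theorem 1).
2. Every ascent through classes with at most two parents per vertex has at most $3n^3$ moves (Theorem 2).
3. With three parents, every greedy ascent from the empty graph can be exponentially long (Theorem 5), and the limit of the sampler is PSPACE-complete to compute (Theorem 6). Both results hold for the Gaussian BIC score, with $n^5$ observations and a sample covariance close to the identity.

The cause is Markov equivalence itself. On DAGs with at most $k$ parents per vertex, an improving insertion or deletion raises one local score and leaves the others alone, so at most $n^{k+1}$ such moves can be made. On classes, covered edges are reversed for free. These reversals carry score from one vertex to another, and we use them to drive a binary counter.

As an illustration of the first point, take vertices $y,x_1,x_2,x_3$. Give the edges $yx_1,yx_2,yx_3$ the weights $3,2,1$, and all other edges the weight $-10$. Let the triples $yx_1x_2$, $yx_1x_3$, $yx_2x_3$ contribute $1,-5,6$ when they form a v-structure or a triangle. GES makes $x_1,x_2,x_3$ parents of $y$, with gains $3,3,2$. It then deletes $x_1\to y$, with gain $1$, and stops. The cold sampler goes on to insert $y\to x_1$, with gain $3$.

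## 2. Related work

Steepest ascent over both operators is the algorithm OPS of Chickering (2002). Hauser and Bühlmann (2012) iterate the phases of GES, and Nazaret and Blei (2024) give precedence to deletions. Both also use a reversal operator, which the sampler lacks. For faithful data in the large-sample limit, Chickering's results make the true class the only local maximum. The endpoint stated by Schauer and Wienöbst is then correct. Zhou and Chang (2023) prove rapid mixing of a related sampler under high-dimensional consistency assumptions.

Earlier hardness results concern the global optimum (Chickering, 1996) or large search neighbourhoods (Ordyniak and Szeider, 2013). Chickering and Meek (2015) address the possibly exponential number of operators in one step of GES. In our examples each step takes polynomial time, and it is the number of steps that is large.

Exponential ascents are known for sparse valued constraint problems (Cohen et al., 2020; Kaznatcheev and Vazquez Alferez, 2025; Kaznatcheev and Volgering, 2026), and we borrow the idea of encoding a counter. PSPACE-hardness of the endpoint of a local search goes back to Papadimitriou et al. (1990). Our threshold resembles the one between degrees three and four for Max-Cut (Poljak, 1995; Monien and Tscheuschner, 2010). Theorem 2 uses Poljak's device of replacing weights by small integers, applied to the characteristic imset expansion of Studený et al. (2010). To our knowledge, no such threshold was known for the GES operators.

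## 3. Preliminaries

**Markov equivalence classes.** Two DAGs are equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). An edge $x\to y$ is *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup\{x\}$. Two DAGs are equivalent if and only if a sequence of covered edge reversals leads from one to the other (Chickering, 1995). Such a reversal swaps two in-degrees. Hence the maximum number of parents, which we call the *in-degree*, is a property of the class.

**Moves and ascents.** A *move* inserts or deletes one edge in some member of the current class and passes to the class of the resulting DAG. These are the valid GES operators (Chickering, 2002, Theorems 15 and 17). Scores are Markov equivalent and decomposable, that is, sums of terms $f_v(\mathrm{Pa}(v))$. The *gain* of a move is the change in score.

An *ascent* starts at the empty graph and makes moves of positive gain until none is left. It is *greedy* if each move is a best insertion or a best deletion. It is *steepest* if each move is best among all moves. A class is a *strict local maximum* if all its moves have negative gain.

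**The sampler.** We use the target $\exp(\beta s)$ and the square-root balancing function, as in Section 6 of Schauer and Wienöbst (2024). A move of gain $\Delta$ then has rate $e^{\beta\Delta/2}$. Let $\Lambda^+$ and $\Lambda^-$ be the total rates of insertions and deletions at a class $\gamma$. In state $\gamma^+$ the sampler makes insertions, and it switches to $\gamma^-$ at rate $\max(0,\Lambda^--\Lambda^+)+\nu$. The state $\gamma^-$ is symmetric. The original sampler has $\nu=0$, and we allow any refreshment rate $\nu=\nu(\gamma,\beta)\ge0$.

**The Gaussian BIC score.** Every positive definite $n\times n$ matrix $\Sigma$ is the sample covariance of some $N$ observations, for any $N>n$. Variances and partial correlations below refer to $\Sigma$. Put $\kappa=(\log N)/N$ and $\varepsilon=(1-e^{-\kappa})^{1/2}$. Up to an additive constant and the factor $N\varepsilon^3$, BIC has the local terms
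$$f_v(P)=\frac{-\log \mathrm{Var}(v\mid P)-\kappa|P|}{2\varepsilon^3}.$$
Adding $x$ to the parent set $P$ of $y$ gains $(-\log(1-\rho_{xy\cdot P}^2)-\kappa)/(2\varepsilon^3)$. This increases with $|\rho_{xy\cdot P}|$ and is positive exactly if $|\rho_{xy\cdot P}|>\varepsilon$.

## 4. Steepest ascent as limit of the sampler

**Theorem 1.** *Suppose every steepest ascent ends in a strict local maximum. Start the sampler at the empty graph and fix $t>0$. With probability tending to one as $\beta\to\infty$, the classes visited up to time $t$ form a steepest ascent.*

*Proof.* Consider a class $\gamma$ whose best gain is $\Delta^*>0$. Put $\Lambda=\max(\Lambda^+,\Lambda^-)\ge e^{\beta\Delta^*/2}$, and assume by symmetry that $\Lambda=\Lambda^+$. Let $t_\pm$ be the expected time spent in $\gamma^\pm$ before the class is left.

The probability of leaving by an insertion is $\Lambda t_+$, so $t_+\le1/\Lambda$. Counting departures from and arrivals at $\gamma^-$ gives $(\Lambda+\nu)t_-\le1+\nu t_+$, so also $t_-\le1/\Lambda$. Thus the holding time tends to zero, and a given move of gain $\Delta<\Delta^*$ is taken with probability at most $e^{\beta(\Delta-\Delta^*)/2}\to0$. At a strict local maximum all move rates tend to zero. The claim follows because there are finitely many classes. ∎

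## 5. Ascents with two parents

**Theorem 2.** *An ascent on $n\ge2$ vertices that visits only classes of in-degree at most two has at most $3n^3$ moves.*

*Proof.* Define
$$a_{xy}=f_y(\{x\})-f_y(\emptyset),\qquad b_{xyz}=f_z(\{x,y\})-f_z(\{x\})-f_z(\{y\})+f_z(\emptyset).$$
All complete DAGs on a given pair or triple are equivalent, so $a$ and $b$ are symmetric in their indices. A DAG of in-degree at most two has score
$$\text{const}+\sum_{\text{edges }xy}a_{xy}+\sum_{z:\ \mathrm{Pa}(z)=\{x,y\}}b_{xyz}.\tag{1}$$
The triples in the last sum are exactly its v-structures and triangles. So (1) is constant on classes for any symmetric weights. Every gain along the ascent has the form $\pm a_{xy}$ or $\pm(a_{xy}+b_{xyz})$.

Let $Q$ consist of $0$ and all the $a_{xy}$, and put
$$\psi(t)=\sum_{q\in Q}\bigl(\operatorname{sign}(t-q)+\operatorname{sign}q\bigr).$$
Then $\psi(0)=0$ and $|\psi|\le2|Q|\le n^2$. Moreover, $\psi$ preserves every strict inequality between a real number and an element of $Q$.

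Replace $a_{xy}$ by $\psi(a_{xy})$ and $b_{xyz}$ by $-\psi(-b_{xyz})$, and drop the constant. Every positive gain becomes a positive integer. The new score starts at zero and has at most $3n$ terms, each at most $n^2$. ∎

## 6. Counting machines

We now describe the machines that the sampler will be made to simulate.

**Units.** A *unit* of depth $m$ is a path of *cells* $v_0,\dots,v_m$. Each cell rests at one of its *stations*, and one cell holds the *head*.

For $1\le i\le m$, the cells $v_{i-1}$ and $v_i$ share four stations $c_i,r_i,c_i',r_i'$. They stand for a first call, its return, a second call and its return. The cell $v_0$ also has a private station *start*. The last cell $v_m$ has a *program*, which is an acyclic digraph of private stations with one entry and some exits. The transitions are as follows.

| cell | active transitions | passive transitions |
|---|---|---|
| $v_{i-1}$, $1\le i\le m$ | $r_i\to c_i'$ | $c_i\to r_i$, $\ c_i'\to r_i'$ |
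| $v_i$, $1\le i\le m$ | $r_i'\to r_i$ (the *search*) | $r_i\to c_i'$, $\ r_i'\to c_i$ |
| $v_i$, $1\le i<m$ | $c_i\to c_{i+1}$, $\ c_i'\to c_{i+1}$, $\ r_{i+1}'\to r_i'$ | |
| $v_0$ | start $\to c_1$ | |
| $v_m$ | $c_m\to$ entry, $\ c_m'\to$ entry, program arcs, each exit $\to r_m'$ | |

**Machines.** A *machine* consists of units of equal depth and a linear priority order on their active transitions. A program station other than the entry may *point* at another unit. A unit points wherever the current station of its last cell points. Initially $v_0$ holds the head at start, and $v_i$ rests at $c_i$ for $i\ge1$.

An active transition is *available* if its cell holds the head and rests at its origin, and if it would not create a directed cycle of pointing units. A *step* performs the available transition of highest priority. If the cell then rests at the same station as a neighbour, which we call a *match*, the head passes to that neighbour and the cell performs its passive transition from that station.

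This passive transition always exists. Indeed, a cell $v_i$ to the right of the head rests at $c_i$ or $c_i'$, and one to the left rests at $r_{i+1}$ or $r_{i+1}'$. The machine halts when no transition is available.

**Lemma 3.** *If every run of its program reaches an exit, a unit runs the program exactly $2^m$ times.*

*Proof.* Suppose $v_i$ receives the head at $c_i$ or $c_i'$ while $v_j$ rests at $c_j$ for all $j>i$. We claim that $v_i$ reaches $r_i'$ after $2^{m-i}$ runs, with those cells restored. This is clear for $i=m$.

For $i<m$, the cell moves to $c_{i+1}$, passes the head and waits at $r_{i+1}$. By induction $v_{i+1}$ reaches $r_{i+1}'$. There is no match, so it searches, returns the head at $r_{i+1}$ and moves to $c_{i+1}'$. Now $v_i$ moves to $c_{i+1}'$, passes the head and waits at $r_{i+1}'$. By induction again, $v_{i+1}$ reaches $r_{i+1}'$, where it returns the head and moves to $c_{i+1}$. Then $v_i$ moves to $r_i'$, which proves the claim.

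The cell $v_0$ makes the same two calls and stops at $r_1'$. ∎

**Heights.** Number the $L$ program stations $1,\dots,L$ in topological order. These numbers are their heights $h_{v_m}$, and start has height $0$. Put $Y_m=L+2$ and $Y_{i-1}=2Y_i+9$, and define:

| $S$ | $c_i$ | $r_i$ | $c_i'$ | $r_i'$ |
|---|---|---|---|---|
| $h_{v_{i-1}}(S)$ | $1$ | $Y_i+4$ | $Y_i+5$ | $2Y_i+7$ |
| $h_{v_i}(S)$ | $0$ | $Y_i$ | $0$ | $Y_i-1$ |
| $e(S)$ | $Y_i+2$ | $0$ | $Y_i+1$ | $0$ |

By inspection, every active transition of a cell $v$ raises $h_v$ by at least one. Every passive transition raises $h_v+e$ by at least one.

**Lemma 4.** *It is PSPACE-hard to decide whether a machine halts with a given cell at a given station.*

The proof is in the appendix.

## 7. Ascents with three parents

**Theorem 5.** *Let $m$ be sufficiently large, $n=23m+9$ and $N\ge n^5$. There is a data set of $N$ observations of $n$ variables such that every greedy ascent of the Gaussian BIC score has in-degree at most three throughout and switches between insertion and deletion at least $2^m$ times. With probability tending to one as $\beta\to\infty$, the sampler started at the empty graph changes direction at least $2^m$ times before it reaches a local maximum.*

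**Theorem 6.** *The following problem is PSPACE-complete. The input is a rational sample covariance, a sample size in unary and two vertices. It is promised that all steepest ascents of the Gaussian BIC score have in-degree at most three and end in the same strict local maximum. Decide whether the two vertices are adjacent in this class, which is the cold limit of the sampler.*

Both theorems follow from one construction. The head of a unit becomes the root of a directed path, and a station becomes a pair of parents. A match makes a path edge covered, so that the head can pass at no cost.

**Variables.** Given a machine, take two *anchors* $o,o'$, the cells, and the following *markers*: two per station, two per active transition and one per passive transition. Let $n$ be the total number of variables and let $N\ge n^5$. Then $n\sqrt\varepsilon\to0$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the machine and in $N$, and $n$ is assumed large.

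A marker *belongs* to a cell if its station or transition does. We identify a station with its two markers. Each cell *owns* one marker of each of its stations, and the two cells of a shared station own different markers. If a station points at a unit, the last cell of that unit forms a *pointer pair* with the owned marker of the station. It also forms one with the first marker $t$ of each transition entering the station.

**Windows.** Consider a transition of $v$ from $S=\{z,\bar z\}$ to $S'=\{w,\bar w\}$, where $v$ owns $z$ and $w$. If it is active, with markers $t,t'$, its *windows* $W_0,\dots,W_8$ are the sets
$$z\bar z,\quad z\bar zt,\quad \bar zt,\quad \bar ztt',\quad tt',\quad tt'\bar w,\quad t'\bar w,\quad t'\bar ww,\quad \bar ww.$$
If it is passive, with marker $t$, its windows $W_0,\dots,W_6$ are
$$\bar zz,\quad z,\quad zt,\quad t,\quad tw,\quad w,\quad w\bar w.$$
The *ends* of a three-element window are its first and last markers as written. A passive transition has *level* $i$ if its stations have index $i$. Note that each shared station of $v$ lies on exactly one passive transition of $v$.

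**Covariances.** Put $F=11/2$ and $d_i=2+i\sqrt\varepsilon$ for $0\le i\le m+1$. The matrix $\Sigma$ has unit diagonal and the following other entries.

| pair | entry |
|---|---|
| the two anchors | $0$ |
| anchor and marker | $\sqrt\varepsilon$ |
| $v_{i-1}$ and $v_i$ in one unit | $d_i\varepsilon$ |
| marker $x$ and cell $v$ in one unit | $\varepsilon+\varepsilon^2\alpha_{xv}$ |
| markers $x$ and $y$ | $\varepsilon J_{xy}$ |
| pointer pair | $-2\varepsilon$ |
| any other pair | $\varepsilon/2$ |

The parameters $\alpha$ and $J$ will be bounded. Hence $\|\Sigma-I\|=O(n\sqrt\varepsilon)=o(1)$, and $\Sigma$ is positive definite.

Let $W$ be a set of at most four markers in the unit of $v$. Let $M$ be empty, or let it consist of the neighbour of $v$ across the $i$th path edge. For $P=W\cup M$, expanding $\Sigma_{PP}^{-1}$ gives
$$-\log\mathrm{Var}(v\mid P)=\sum_{x\in P}\Sigma_{xv}^2-2\sum_{\{x,y\}\subset P}\Sigma_{xv}\Sigma_{xy}\Sigma_{yv}+O(\varepsilon^4).$$
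Since $\kappa=\varepsilon^2+O(\varepsilon^4)$, it follows that
$$f_v(W\cup M)=f_v(M)+\sum_{x\in W}\alpha_{xv}-\sum_{\{x,y\}\subset W}J_{xy}-d_i|W||M|+O(\varepsilon).\tag{2}$$

Represent the priorities by distinct multiples $p\in(0,1/8)$ of $1/(8n+8)$, with larger values for higher priority. Let $\eta=\varepsilon^5/\max Y_0$, where the maximum is over the units.

**Lemma 7.** *The parameters can be chosen with the following properties. First,*
$$\alpha_{xv}=\begin{cases}0&\text{if $x$ does not belong to $v$},\\ F-d_0&\text{if $v=v_0$ and $x$ is its owned marker of start},\\ F-d_i+O(\varepsilon)&\text{if $\{x\}$ is a window of a passive transition of $v$ of level $i$},\\ F-d_{m+1}+O(\varepsilon)&\text{otherwise.}\end{cases}$$
*Second, $J_{xy}=3/2+o(1)$ if $\{x,y\}$ is a station or window, $J_{xy}=2+o(1)$ if $x,y$ are the ends of a three-element window, and $J_{xy}=5/2$ otherwise. Third, there are constants $C_i$ such that*
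$$f_v(S)=F+\eta h_v(S)\quad\text{for each station $S$ of $v$},\tag{3}$$
$$f_v(S\cup\{u\})=C_i+\eta\,(h_v(S)+e(S))\quad\text{for $S$ of index $i$ shared with $u$},\tag{4}$$
$$f_v(W_j)=f_v(W_0)+\eta\,(p+(j-1)/8)\quad\text{on active transitions, }1\le j\le7,\tag{5}$$
$$f_v(W_j\cup\{u\})=f_v(W_6\cup\{u\})-\eta\,(6-j)/6\quad\text{on passive transitions, }1\le j\le5.\tag{6}$$
*In (6), $u$ is the cell that shares the stations of the transition.*

The proof is in the appendix. By the properties of the heights, the gains along an active transition are $\eta p$, then $\eta/8$ six times, and finally more than $\eta/8$. The gains along a passive transition are all at least $\eta/6$. All these gains are $o(1)$.

**Regular graphs.** Call a DAG *regular* if it has in-degree at most three and consists of:

- all edges from anchors to markers;
- all pointer pairs, directed from the cell to the marker;
- the path of each unit, directed away from one cell, its head;
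- some edges from markers to cells of their own unit.

A regular DAG *encodes* a configuration of the machine if the heads agree and the marker parents of each cell form its current station.

**Lemma 8.** *Let $G$ be regular.*

*(a) Inserting or deleting any edge, other than one from a marker to a cell of its unit, has negative gain.*

*(b) Let $W$ be the marker parents of a cell $v$. Suppose either that $v$ is the head and $W$ is a station or active window of $v$, or that $W$ is a passive window of $v$ and the cell $u$ of (6) is a parent of $v$. Then adding or removing a marker has negative gain, unless it leads to the next window of an active, respectively passive, transition of $v$.*

*(c) The covered edges are exactly the path edges from a head to a neighbour with the same marker parents.*

*Proof.* (a) Consider an edge $x\to y$ and the other parents $P$ of $y$. We use $\mathrm{Cov}(x,y\mid P)=\Sigma_{xy}-\Sigma_{xP}\Sigma_{PP}^{-1}\Sigma_{Py}$. All the conditional variances are $1-O(\varepsilon)$.

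If $y$ is an anchor, then $P$ is empty and $\rho\in\{0,\varepsilon/2\}$.

If $y$ is a cell, then $\rho=\Sigma_{xy}+O(\varepsilon^{3/2})$, with error $O(\varepsilon^2)$ unless $x$ is an anchor. This is $(2+o(1))\varepsilon$ for path edges and $(1/2+o(1))\varepsilon$ for the absent edges in question.

If $y$ is a marker and $x$ is an anchor, then $\rho=\sqrt\varepsilon+O(\varepsilon)$. For any other $x$, the set $P$ contains both anchors, and
$$\rho=\Sigma_{xy}-2\sqrt\varepsilon\,\Sigma_{ox}+O(\varepsilon^2).$$
Up to $O(\varepsilon^2)$, this is $(J_{xy}-2)\varepsilon$ for a marker, $\varepsilon-\varepsilon^{3/2}$ for a cell of the same unit, $-2\varepsilon-\varepsilon^{3/2}$ for a pointer pair, and $\varepsilon/2-\varepsilon^{3/2}$ for any other cell.

In every case $|\rho|>\varepsilon$ for present edges and $|\rho|<\varepsilon$ for absent ones.

(b) We compute gains from (2), omitting $o(1)$ terms. Adding a marker of the unit that does not belong to $v$ has negative gain, because its $\alpha$ is zero. Adding a marker $x$ that does belong to $v$ gains $7/2-\sum_{y\in W}J_{xy}-2|M|$. This is at most $-1$ for an active triple or a passive pair.

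For an active pair, the gain is at most $-1/2$ unless every two of the three markers share a station or window. Markers of different stations never do. So in that event one of the three is a marker of a transition of $v$, and all three lie on that transition. From the lists of windows, the transition is active, and the three form a window next to $W$.

For a passive singleton $\{y\}$, the gain is at most $-1/2$ unless $\{x,y\}$ is a window. As $x$ belongs to $v$, this window is next to $\{y\}$ on the same transition. Here we use that an owned marker lies in no active pair of its owner other than its station.

Now consider deletions. Deleting from an active pair gains $-2$. Deleting a passive singleton gains $-3/2$. Deleting the middle of a triple gains $-1/2$. In the passive case, deleting the owned marker of a station gains $d_i-d_{m+1}+O(\varepsilon)<0$, by (2), (3) and the values of $\alpha$.

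Every remaining change leads to the previous or the next window, and the previous one has a lower score.

(c) Markers have both anchors as parents, while cells and anchors have neither. So only a path edge $u\to v$ can be covered. This happens exactly if $u$ has no path parent and the marker parents of $u$ and $v$ agree. ∎

**Lemma 9.** *Every greedy ascent begins with a sequence of insertions that ends in the encoding of the initial configuration.*

The proof is in the appendix.

**Proposition 10.** *Every steepest ascent passes through the encodings of the successive configurations of the machine and has in-degree at most three. It ends at the encoding of the halting configuration, which is a strict local maximum.*

*Proof.* By Lemma 9, it suffices to follow one step from an encoding. By Lemma 8(c), its class has a single member. Cells without the head rest at the end of a passive transition. So by Lemma 8(a,b), all moves have negative gain except the first insertions of the active transitions leaving the heads' stations.

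The only edges between units are pointer pairs. Hence there is a directed path from the last cell of a unit $X$ to the last cell of another unit $X'$ exactly if a chain of pointers leads from $X'$ to $X$. Inserting the first marker $t$ therefore preserves acyclicity exactly if the transition is available. The gain is $\eta p$, so the ascent starts the available transition of highest priority. If there is none, the class is a strict local maximum.

The remaining gains of this transition are at least $\eta/8$, which exceeds the gain of every first insertion. So the transition is completed without interruption. If its destination points at a unit, inserting $w$ preserves acyclicity because inserting $t$ did.

If there is no match, we have reached the next encoding. If there is a match, Lemma 8(c) shows that the class has two members, which differ in which of the two cells is the head. In the new member, the former head can begin its passive transition. Its first deletion ends the match and so fixes the new head. All gains of this transition are at least $\eta/6$, so it too is performed at once and without interruption.

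A head has at most three marker parents, and any other cell has at most two, so the in-degree stays at most three. Since ascents are finite, the machine halts. ∎

*Proof of Theorem 5.* Take one unit whose program is a single station, and give the searches the lowest priorities. There are $m+1$ cells, $4m+2$ stations, $5m+1$ active transitions and $4m$ passive transitions. Hence $n=23m+9$.

Consider any greedy ascent after the initial configuration of Lemma 9. While there is no match and no passive transition is under way, Lemma 8 leaves at most one improving move. At a match, the only improving deletion begins the passive transition of the former head. The best insertion begins the active transition of the new head, since its only possible competitor is a search. The one exception is the final match at $r_1'$. By then all runs are complete, and the ascent ends after one more transition.

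After any other match, the six passive moves may interleave with the eight active moves. Both sequences alternate between insertions and deletions. Each of the first seven active moves gains less than any passive move. So while the passive transition is unfinished, such an active move can be made only if the pending passive move has the other type. Consequently a passive move occurs between any two consecutive ones, and the passive transition is finished before the seventh.

The waiting cell is thus always in place when the head reaches its next station, and the ascent follows the machine. By Lemma 3 the program is entered $2^m$ times, and each entry involves both insertions and deletions. The statement about the sampler follows from Proposition 10 and Theorem 1. ∎

*Proof of Theorem 6.* Take $N=n^5$ and combine Lemma 4 with Proposition 10. The two vertices are the given cell and a marker of the given station.

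It remains to compute $\Sigma$. Every comparison of gains that the proofs rely on has margin $\Omega(\eta/n)$. The gains are Lipschitz in the entries of $\Sigma$ with constant $O(\varepsilon^{-3})$, and $\log(1/\eta)=O(n)$. The proof of Lemma 7 solves one scalar equation at a time, and later choices do not affect earlier equations. Bisection and rounding to polynomially many bits therefore give a suitable rational matrix in polynomial time.

For membership in PSPACE, follow a steepest ascent while storing only the current class. Gains are compared through the rational numbers $\rho^2$, and $|\rho|>\varepsilon$ is equivalent to $N(1-\rho^2)^N<1$. ∎

## 8. Conclusions

The cold Causal Zig-Zag sampler is a steepest ascent. It comes to rest after polynomially many moves with two parents per vertex, and it can perform arbitrary polynomial-space computations with three. No rule for alternating between best insertions and best deletions avoids the exponential bound.

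These are worst-case results on finely tuned data. The gains are exponentially small, as most gains must be when an exponentially long ascent has a polynomial score range. The results therefore concern the limit $\beta\to\infty$ and give no mixing bound at $\beta=1$. Whether randomly perturbed data admit a polynomial bound with three parents remains open.

## Appendix. Remaining proofs

### Proof of Lemma 4

Fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. Encode each tape square, together with the control state if it is scanned, by a bounded number of bits. Complement bits so that the initial configuration is $0$, and let the first bit signal acceptance. One step is then a map $\Phi$ on $\{0,1\}^\ell$ whose coordinates each depend on a bounded number of bits. For any $m\ge\ell$, the input is accepted exactly if the first bit of $\Phi^j(0)$ is $1$ for some $1\le j\le2^m$.

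Take units $A_1,\dots,A_\ell,B_1,\dots,B_\ell$ of depth $m$. There is a *wire* from $A_a$ to $B_b$ whenever $\Phi_b$ depends on bit $a$, and a wire from each $B_b$ to $A_b$. Number the wires $1,\dots,K$, with those of the first kind first. The *value* of $B_b$ is $\Phi_b$ of the bits it has received. The value of $A_b$ is the bit it has received.

Each active transition is either *urgent* or carries a *time*. Urgent transitions have the highest priorities, and the others are ranked by increasing time. All active transitions other than program arcs are urgent. Wire $k$ is operated as follows.

- At time $4k$, the sender moves to a station that points at the receiver if the sender's value is $1$, and nowhere otherwise.
- At time $4k+1$, the receiver records $0$ by moving to a station that points at the sender. It leaves urgently for a station that points nowhere.
- At time $4k+2$, the receiver has an alternative transition from the same origin, which records $1$.
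- At time $4k+3$, the sender moves to a station that points nowhere.

The transition of time $4k+1$ is unavailable exactly if the sender points at the receiver. So the bit is transmitted correctly.

After the wires comes a *barrier*. List the units as $X_1,\dots,X_{2\ell}$ and put $T=4K+4$. At time $T+j$, the unit $X_j$ moves to a station pointing at $X_{j+1}$, or nowhere if $j=2\ell$. For $j\ge2$, it leaves this station by two urgent transitions, first to a station pointing at $X_{j-1}$ and then to one pointing nowhere. The first of these is unavailable while $X_{j-1}$ points at $X_j$. The unit $X_1$ leaves at time $T+2\ell+1$, for a station pointing nowhere. Thus no unit passes the barrier until all have reached it, and then all pass before any further timed transition.

The program of $B_b$ consists of its receptions, its transmissions and the barrier, in this order. The program of $A_b$ consists of its reception, the barrier and its transmissions. Stations record the position in the program and the bits received, so the programs have polynomial size.

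Whenever no urgent transition is available, each unfinished unit is held at the barrier or waits for its next timed transition. The earliest available one is performed, so the machine passes through the timetable repeatedly. In the first pass the units $A_a$ are still waiting for their reception, and the units $B_b$ receive zeros. By induction and Lemma 3, the values of the $B_b$ in pass $j\le2^m$ form $\Phi^j(0)$, and the $B_b$ make no further runs.

Finally, let $B_1$ move urgently to a station with no outgoing transition as soon as its value is $1$. Its last cell ends there exactly if the input is accepted. ∎

### Proof of Lemma 7

*Shared stations.* Let $S=\{z_u,z_v\}$ have index $i$, where $u$ owns $z_u$ and $v$ owns $z_v$. In the plane, take vectors $U,V$ of lengths $R_u,R_v$ at angles $\varepsilon\omega$ and $-\varepsilon\omega$. Take unit vectors $Z_u,Z_v$ at angles $\pi/4-\varepsilon\varphi_u$ and $-\pi/4+\varepsilon\varphi_v$. Define the five covariances among $u,v,z_u,z_v$ other than $\Sigma_{uv}$ as the corresponding inner products. Since $Z_u,Z_v$ span the plane,
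$$\mathrm{Var}(u\mid S)=1-R_u^2,\qquad \mathrm{Var}(v\mid S)=1-R_v^2,\qquad \mathrm{Cov}(u,v\mid S)=d_i\varepsilon-R_uR_v\cos2\varepsilon\omega.$$

Equation (3) determines $R_u$ and $R_v$, and both equal $\sqrt2\,\varepsilon(1+\varepsilon F/2+O(\varepsilon^2))$. For bounded $\omega,\varphi_u,\varphi_v$ we obtain, up to $O(\varepsilon)$,
$$\alpha_{z_uu}=F/2+\varphi_u+\omega,\qquad \alpha_{z_vu}=F/2+\varphi_v-\omega,\qquad J_{z_uz_v}=\varphi_u+\varphi_v,\tag{7}$$
and symmetrically for $v$.

Next consider
$$g=f_u(S\cup\{v\})-f_u(S)=f_v(S\cup\{u\})-f_v(S),$$
which does not depend on $\varphi_u,\varphi_v$. Put $\omega_i=(d_{m+1}-d_i)/2\ge\sqrt\varepsilon/2$. Define $C_i$ as the value of $F+g$ at $\omega=\omega_i$ with both heights replaced by zero. Restoring the heights changes $R_u^2$ and $R_v^2$ by $O(\varepsilon^8)$, and hence $g$ by $O(\varepsilon^6)$. On the interval $|\omega-\omega_i|\le\varepsilon$, differentiation gives
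$$\partial g/\partial\omega=(16+o(1))\,\varepsilon^2\omega\ge7\varepsilon^{5/2}.$$
As $0\le\eta e(S)\le\varepsilon^5$, some $\omega$ in this interval gives $g=C_i-F+\eta e(S)$. This is (4) for both cells.

By (2), $C_i=f_u(\{v\})+F-2d_i+O(\varepsilon)$. Equations (4) and (6) prescribe exactly one value for $f_u(\{z_u,v\})$, and it is $C_i+O(\varepsilon^5)$. This local score does not depend on $\varphi_v$. By (2), (7) and the intermediate value theorem, the prescribed value is attained at some $\varphi_u=F/2-d_i-\omega+O(\varepsilon)$. Choose $\varphi_v$ in the same way. Then (7) gives
$$\alpha_{z_uu}=F-d_i+O(\varepsilon),\qquad\alpha_{z_vu}=F-d_{m+1}+O(\varepsilon),\qquad J_{z_uz_v}=3/2+o(1),$$
as required. Different shared stations use different parameters.

*Other markers.* Give all remaining $\alpha$ their stated values without error terms, except for $\alpha_{tv}$ where $t$ is the marker of a passive transition of $v$. Choose this parameter to satisfy (6) for the window $\{t\}$. By (2) and the intermediate value theorem, there is a solution $F-d_i+O(\varepsilon)$.

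*Other windows.* For each private station and each remaining two-element window $\{x,y\}$, choose $J_{xy}$ to satisfy its equation among (3), (5) and (6). By (2), there is a solution $7-F+o(1)=3/2+o(1)$. Finally, for each three-element window with ends $x,y$, choose $J_{xy}$ to satisfy (5). There is a solution $21/2-3-F+o(1)=2+o(1)$.

Each of these pairs is a private station or contains a transition marker. It is therefore tuned only once, and it occurs in no earlier equation. Set all other $J_{xy}$ to $5/2$. ∎

### Proof of Lemma 9

There are three stages. The estimates below and in Lemma 8 show that no deletion is improving during any of them. So every move is a best insertion.

*Anchors.* Given a bounded set of other variables, an anchor and a marker have partial correlation $\sqrt\varepsilon+O(\varepsilon)$, and every other pair has $O(\varepsilon)$. So anchor–marker pairs are joined first.

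Suppose each marker is isolated or has both anchors as parents. The next move joins an isolated marker $z$ to an anchor, say $o$, by a reversible edge. The following insertion can achieve:

- $\rho=\sqrt\varepsilon$, with an empty parent set;
- $\rho=\sqrt{\varepsilon/(1-\varepsilon)}$, by creating $o\to z\leftarrow o'$;
- $\rho=\sqrt{\varepsilon/(1-\varepsilon)}\,\sqrt{(1-\Sigma_{zz'})/(1+\Sigma_{zz'})}$, by creating $z\to o\leftarrow z'$.

The second is best because $\Sigma_{zz'}>0$. By induction, every marker acquires both anchors as parents.

*Paths and pointers.* The estimates in Lemma 8(a) remain valid when some path edges and pointer pairs are missing. The missing ones have $|\rho|=(2+o(1))\varepsilon$, and all other insertions have $|\rho|\le(1+o(1))\varepsilon$. So they are joined next.

A pointer pair has $|\rho|=2\varepsilon+\varepsilon^{3/2}+O(\varepsilon^2)$ when directed into the marker, and $2\varepsilon+O(\varepsilon^2)$ when directed into the cell. So it is directed into the marker.

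A path segment without colliders can be rooted at any of its cells. A missing path edge can therefore be inserted without creating a collider, with $\rho=d_i\varepsilon$. Creating a collider gives only $d_i\varepsilon-(1+o(1))\varepsilon^2$. So the paths are completed without colliders. The class now consists of the regular DAGs in which no cell has a marker parent.

*Stations.* Consider one unit. By (2) and Lemma 7, its best insertion makes the owned marker of start the only parent of $v_0$, with an advantage of $\sqrt\varepsilon-O(\varepsilon)$ over all others. By Lemma 8(c), this fixes $v_0$ as the head. The best further insertion at $v_0$ completes start. It gains $2+o(1)$, against at most $3/2+o(1)$ for any other.

For $i\ge1$, the first marker $x$ at $v_i$ gains $\alpha_{xv_i}-d_i+O(\varepsilon)$. Since $d_i+\sqrt\varepsilon\le d_{i+1}\le d_{m+1}$, the best choice is a singleton window of level $i$. By (4), (6) and the table of heights, it is the owned marker of $c_i$, and it gains $3/2+o(1)$.

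By Lemma 8(b), every further insertion at a cell that has reached one of these windows gains at most $o(1)$. So all the insertions above are made first, in all units. Then each $v_i$ completes $c_i$, because the gain $\eta/6$ exceeds every $\eta p$. The result encodes the initial configuration. ∎
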